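# Parameter-robust stability of the three-field Biot system in weighted, $L^q$ and maximum norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Mardal and Winther proved that the total pressure formulation of Biot's consolidation model is stable in $L^2$-based norms, uniformly in the material parameters and the time step. We prove three stronger results, with constants independent of these parameters and of the mesh size. The inf-sup condition holds with distance weights beyond the exponent needed for point forces. The finite element solution is quasi-optimal in the maximum norm, without logarithms. For constant coefficients, we determine the range of $q$ for which the inf-sup condition holds in $L^q$, up to its endpoints. The domain is any Lipschitz polygon or polyhedron, the meshes are quasi-uniform, and each coefficient is a free parameter times a fixed profile. In two dimensions the profiles may jump and the boundary conditions may be mixed. In three dimensions the profiles are Lipschitz and the solid is clamped. For a clamped solid we assume $s_0\gtrsim\alpha^2/\lambda$.

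## 1. Introduction

An implicit time step for Biot's model of a fluid-saturated elastic solid leads, after scaling by the shear modulus, to

$$-\operatorname{div}\big(\mu\,\epsilon(u)+(\lambda\operatorname{div}u-\alpha p_F)I\big)=f,\qquad -s_0p_F-\alpha\operatorname{div}u+\operatorname{div}(\kappa\nabla p_F)=g.\tag{1.1}$$

Here $u$ is the displacement, $\epsilon(u)$ its symmetric gradient, and $p_F$ the fluid pressure. The coefficients $\mu,\lambda$ are the scaled Lamé moduli, $\alpha$ is the Biot–Willis coefficient, $s_0$ is the storage coefficient, and $\kappa$ is the conductivity times the time step. In applications $\lambda$ may be very large, while $\alpha$, $s_0$ and $\kappa$ may be very small.

Lee, Mardal and Winther [15] added the total pressure $p_T=\alpha p_F-\lambda\operatorname{div}u$ as an unknown; see also [18]. For $s_0=\alpha^2/\lambda$ they proved an inf-sup condition whose constant does not depend on the parameters, both for the continuous problem and for discretizations based on stable Stokes pairs. This result has been extended to other parameter ranges, formulations and discretizations, for example in [3, 12, 16, 24]. All these estimates use global $L^2$-based norms. They do not control peak stresses, or the height of the pressure oscillations that appear for small $\kappa$. Those oscillations have been studied by monotonicity arguments [20], which apply to special schemes.

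Much more is known for the Poisson and Stokes problems separately. Maximum norm and weighted estimates for gradients on convex domains are given in [5, 6, 9, 10, 19], and Schatz [21] estimated function values for the Poisson problem on general polygons. These results do not transfer to (1.1). The system contains a length $\varepsilon\approx(\kappa/(s_0+\alpha^2/\lambda))^{1/2}$, which can have any size relative to the mesh size $h$. It behaves like one elastic system at scales above $\varepsilon$ and like another below, and its solutions have layers of width $\varepsilon$. We know of no earlier parameter-uniform weighted, $L^q$ or pointwise stability result for it in two or three dimensions.

The purpose of this paper is to prove such results. Let $|D_*U|^2$ denote the density of the squared norm in [15], defined in Section 2. We show the following for the continuous problem and its discretizations.

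1. The inf-sup condition holds with the weights $(\rho+|y-x|)^{\pm a}$, for $h\le\rho\le1$, every center $x\in\overline\Omega$ and $|a|<n/2-1+\nu$, with some $\nu>0$ (Theorem 3.1).
2. The Galerkin error is quasi-optimal in $\|D_*\cdot\|_{L^q}$ for all $2\le q\le\infty$, and it obeys a localized pointwise bound (Theorem 5.1 and Corollary 5.3).
3. For constant coefficients the inf-sup condition holds in $L^q$ when $\max(q,q')<q^*$, and it fails when $\max(q,q')>q^*$. Here $q^*$ is determined by the uncoupled elasticity and Poisson problems (Theorem 6.1).

The inf-sup condition of [15] is the case $a=0$, $q=2$. Convexity is not needed, and no relation between $h$ and $\varepsilon$ is imposed.

We do need some hypotheses that [15] does not. The meshes are quasi-uniform. Each coefficient is a free parameter times a fixed piecewise Lipschitz profile, on which the constants may depend (see Remark 3.5). In three dimensions the profiles are Lipschitz and the solid is clamped, the latter as in the main theorem of [15]. For a clamped solid we assume $s_0\gtrsim\alpha^2/\lambda$; otherwise $s_0=0$ is allowed.

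Several tools are borrowed. Local estimates by superapproximation go back to Nitsche and Schatz [17], and for the Stokes problem to Arnold and Liu [1]. The compactness argument follows the method of Avellaneda and Lin [2]. Localized pointwise bounds, proved by duality and absorption, are due to Schatz [22]. The final step towards $L^q$ is a theorem of Shen [23]. The new ingredients are a decay estimate that is uniform in both $h$ and $\varepsilon$, and a first order oscillation estimate that is unaffected by the layers.

Section 2 rescales the system and recalls the $L^2$ theory. Section 3 proves weighted stability and Section 4 the oscillation estimate. Sections 5 and 6 treat the maximum norm and $L^q$.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a polygon or polyhedron of diameter one whose boundary is locally a Lipschitz graph. To describe the data we fix a triangulation $\mathcal T_0$ of $\Omega$. A *facet* is an $(n-1)$-dimensional face of $\mathcal T_0$, and $\Sigma$ is the union of its $(n-2)$-dimensional faces. The word *piecewise* refers to $\mathcal T_0$, and gradients of piecewise $H^1$ functions are taken piecewise.

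We impose $u=0$ on $\Gamma_d\ne\emptyset$ and $p_F=0$ on $\Gamma_p$, with natural conditions elsewhere. Both sets are unions of closed boundary facets. The solid is *clamped* if $\Gamma_d=\partial\Omega$.

We write $\|\cdot\|$ and $\|\cdot\|_S$ for the norms of $L^2(\Omega)$ and $L^2(S)$, and $\bar p$ for the mean of $p$ over $\Omega$. For $x\in\overline\Omega$ we put

$$\Omega_r(x)=\Omega\cap B(x,r),\qquad [G]_{x,r}=r^{-n/2}\|G\|_{\Omega_r(x)}.$$

### 2.1. Rescaling of the system

We assume

$$\mu=\hat\mu,\quad\lambda=\lambda_1\hat\lambda,\quad\alpha=\alpha_1\hat\alpha,\quad s_0=s_1\hat s,\quad\kappa=\kappa_1\hat\kappa.$$

The *profiles*, marked by hats, are fixed, piecewise Lipschitz and uniformly positive, and $\hat\kappa$ is a symmetric matrix. The *parameters* are any numbers with

$$\lambda_1\ge1,\quad\alpha_1,s_1\ge0,\quad\kappa_1>0,\quad\gamma:=s_1+\alpha_1^2/\lambda_1>0,$$

and with $s_1\ge\alpha_1^2/\lambda_1$ in the clamped case. Throughout the paper we also assume:

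**(A)** If $n=3$, the solid is clamped and the profiles are Lipschitz on $\Omega$.

Put $t=1/\lambda_1$, $\theta=\alpha_1^2/(\lambda_1\gamma)$ and $\varepsilon^2=\kappa_1/\gamma$, and define

$$d=t/\hat\lambda,\qquad b=\sqrt{t\theta}\,\hat\alpha/\hat\lambda,\qquad c=(1-\theta)\hat s+\theta\hat\alpha^2/\hat\lambda.$$

Then $c\sim1$ and $b^2\le cd$, and $\theta\le1/2$ in the clamped case. The unknown is

$$U=(u,p,\pi)=(u,p_T,\sqrt\gamma\,p_F)\in X=(H^1_{\Gamma_d})^n\times L^2\times H^1_{\Gamma_p}.$$

Test functions are written $V=(v,\psi,\phi)$. With $DU=(\nabla u,p,\pi,\varepsilon\nabla\pi)$, the three-field form is $A(U,V)=(\mathbb A\,DU,DV)$, where

$$\mathbb AG=\big(\hat\mu\operatorname{sym}G_1-G_2I,\ -\operatorname{tr}G_1-dG_2+bG_3,\ bG_2-cG_3,\ -\hat\kappa G_4\big).$$

The matrix $\mathbb A$ is symmetric, bounded and piecewise Lipschitz, uniformly in the parameters.

In the clamped case let $p_*=p-(1-\sqrt t)\bar p$, and otherwise let $p_*=p$. Put $U_*=(u,p_*,\pi)$ and $D_*U=DU_*$. By Korn's inequality, $\|D_*U\|$ is equivalent to the norm of [15] when $s_1=\alpha_1^2/\lambda_1$.

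To *rescale by $r$* means to dilate by $1/r$ and to divide $u$, $\varepsilon$ and $h$ by $r$. This preserves the values of $DU$ and the form of $A$. For $r\le1$ it does not increase the Lipschitz constants of $\mathbb A$.

### 2.2. Discretization

Let $\mathcal T_h$ be a quasi-uniform simplicial mesh with maximal diameter $h$. It resolves $\Gamma_d$ and $\Gamma_p$, but need not follow $\mathcal T_0$. Let $X_h\subset X$ be a product of affine families of Lagrange elements. The first and third factors contain the continuous linear elements, and the second contains the continuous linear or the constant elements.

Put $\psi_0=\psi-\bar\psi$ in the clamped case and $\psi_0=\psi$ otherwise. We assume Stokes stability: for each discrete $\psi$ there is a discrete $z$ with

$$(\operatorname{div}z,\psi)=\|\psi_0\|^2,\qquad\|\nabla z\|\lesssim\|\psi_0\|.\tag{2.1}$$

The stable Taylor–Hood and MINI pairs are examples. We set $X_0=X$, where (2.1) is classical, so that $h=0$ denotes the continuous problem.

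Constants in $\lesssim$ and $\sim$ may depend on the geometry, the profiles, the elements, the mesh regularity, the constant in (2.1), and the exponents $a,\delta,q$. They never depend on the parameters or on $h$.

Let $I_h:X\to X_h$ be a Clément operator. For $v$ and $\phi$ it takes nodal values from local $L^2$ projections onto linear functions, and zero at Dirichlet nodes. For $\psi$ it uses local averages. Write $\hat V=(v,\varepsilon\phi)$. For $Y=V-I_hV$ and an element $T$ with patch $\omega_T$, the standard estimates give

$$\|DY\|_T+h^{-1}\|\hat Y\|_T\lesssim\|DV\|_{\omega_T},\qquad \|DY\|_T\lesssim\inf_{C\text{ const}}\|DV-C\|_{\omega_T}\ \text{ if }T\cap\partial\Omega=\emptyset.\tag{2.2}$$

### 2.3. Stability in $L^2$

Since $\sqrt t\,|p|\le|p_*|+|\bar p_*|$, and $\int\operatorname{div}v=0$ in the clamped case,

$$|A(U,V)|\lesssim\int|D_*U||D_*V|+\|D_*U\|_{L^1}\|D_*V\|_{L^1}.$$

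Hence $A$ is uniformly bounded in all pairs of dual norms used below. The next lemma and its proof are essentially those of [15].

**Lemma 2.1.** *For $h\ge0$ and $W\in X_h$ we have $\|D_*W\|\lesssim\sup_{V\in X_h}A(W,V)/\|D_*V\|$. If $W$ vanishes outside a set of measure at most $|\Omega|/2$, the same holds with $D$ in place of $D_*$.*

*Proof.* Let $W=(w,\psi,\phi)$, take $z$ from (2.1), and put $V=(w-\delta_0z,-\psi,-\phi)$. Then

$$A(W,V)=(\hat\mu\epsilon(w),\epsilon(w-\delta_0z))+\delta_0\|\psi_0\|^2+\|\hat\lambda^{-1/2}(\sqrt t\psi-\sqrt\theta\hat\alpha\phi)\|^2+(1-\theta)(\hat s\phi,\phi)+\varepsilon^2(\hat\kappa\nabla\phi,\nabla\phi).$$

For small fixed $\delta_0$, the first two terms control $\|\nabla w\|^2+\|\psi_0\|^2$. If the solid is not clamped, the third term then controls $\theta\|\phi\|^2$. If it is clamped, the fourth term controls $\|\phi\|^2$, and the third then controls $t\|\psi\|^2$. Thus $A(W,V)\gtrsim\|D_*W\|^2$. Moreover $\|D_*V\|\lesssim\|D_*W\|$ and $\|DV\|\lesssim\|DW\|$. Under the support condition, $\|\psi_0\|^2\ge\|\psi\|^2/2$. ∎

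For $F\in L^2$, let $U\in X_h$ solve

$$A(U,V)=(F,D_*V),\qquad V\in X_h,\tag{2.3}$$

and put $\mathcal G_hF=D_*U$. The operator $\mathcal G_h$ is self-adjoint and uniformly bounded on $L^2$. For a Lebesgue or weighted $L^2$ space $\mathcal Y$ with dual $\mathcal Y'$, consider the inf-sup condition

$$\|D_*U\|_{\mathcal Y}\lesssim\sup_{V\in X_h}\frac{A(U,V)}{\|D_*V\|_{\mathcal Y'}},\qquad U\in X_h.\tag{2.4}$$

It implies that $\mathcal G_h$ is uniformly bounded in $\mathcal Y$, or equivalently in $\mathcal Y'$. The converse also holds, because $(F,D_*U)=A(U,Z)$ with $D_*Z=\mathcal G_hF$.

We call $(U,F)\in X_h\times L^2$ an *admissible pair* if $A(U,V)=(F,DV)$ for all $V\in X_h$. Direct computation gives

$$A(U_*,V)=A(U,V)+\bar p_*(\Phi,DV).\tag{2.5}$$

Here $\Phi=(t^{-1/2}-1)(0,d,-b,0)$ in the clamped case, and $\Phi=0$ otherwise. The field $\Phi$ is uniformly bounded and piecewise Lipschitz. Consequently, if $U$ solves (2.3), then

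$$(U_*,F+F^\sharp)\text{ is admissible, with }\ \|F^\sharp\|_{L^\infty}+\|\nabla F^\sharp\|_{L^\infty}\lesssim\|F\|_{L^1}+\|D_*U\|_{L^1}.\tag{2.6}$$

If the profiles are constant, so is $F^\sharp$.

### 2.4. Results for the uncoupled problems

For $q\ge2$ and $t\ge0$ we define two qualitative properties of $\Omega$ and its boundary conditions.

- **S$(q,t)$:** If $(u,p)\in(H^1_{\Gamma_d})^n\times L^2$ satisfies $(\epsilon(u),\epsilon(v))-(p,\operatorname{div}v)-(\operatorname{div}u+tp,\psi)=(F_1,\nabla v)+(F_2,\psi)$ for all $(v,\psi)$, with $F_1,F_2\in L^q$, then $\nabla u,p\in L^q$.
- **P$(q)$:** If $\zeta\in H^1_{\Gamma_p}$ satisfies $(\nabla\zeta,\nabla\phi)+(\zeta,\phi)=(F_3,\phi)+(F_4,\nabla\phi)$ for all $\phi$, with $F_3,F_4\in L^q$, then $\nabla\zeta\in L^q$.

We use three published results.

**(R1)** If $n=3$ and $\Gamma_d=\partial\Omega$, then S$(q,t)$ holds for $2\le q\le3$ and all $t\ge0$. For $t>0$ this is the $W^{1,q}$ estimate for the Lamé system in Lipschitz domains [8]. For $t=0$ it is the corresponding Stokes estimate [4], after $F_2$ is removed with Bogovskii's operator.

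**(R2)** If $K$ is bounded and elliptic and $F_3,F_4\in L^q$ with $q>n$, then the solution $\zeta\in H^1_{\Gamma_p}$ of $(K\nabla\zeta,\nabla\phi)+(\zeta,\phi)=(F_3,\phi)+(F_4,\nabla\phi)$ is Hölder continuous on $\overline\Omega$. See [7, Theorem 1.1] or [11, Theorem 4.2].

**(R3)** [23, Theorem 3.1] Let $\mathcal S$ be sublinear and bounded on $L^2(\mathbb R^n)$, and let $q_1>2$ and $1<k_1<k_2$. Suppose that for every ball $B$, and every bounded $F$ with compact support outside $k_2B$,

$$\Big(\frac1{|B|}\int_B|\mathcal SF|^{q_1}\Big)^{1/q_1}\le C\Big(\frac1{|k_1B|}\int_{k_1B}|\mathcal SF|^2\Big)^{1/2}+C\sup_{B'\supset B}\Big(\frac1{|B'|}\int_{B'}|F|^2\Big)^{1/2}.$$

Then $\mathcal S$ is bounded on $L^q$ for $2<q<q_1$. The bound depends only on $n$, $q$, the stated constants and the $L^2$ norm of $\mathcal S$.

## 3. Parameter-robust stability in weighted norms

**Theorem 3.1.** *Under the assumptions of Section 2 there is $\nu\in(0,1/2]$, independent of the parameters and of $h$, with the following property. Let $|a|<n/2-1+\nu$, $h\ge0$, $x\in\overline\Omega$, $0<\rho\le1$ with $\rho\ge h$, and $\sigma(y)=\rho+|y-x|$. Then*

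$$\inf_{U\in X_h}\sup_{V\in X_h}\frac{A(U,V)}{\|\sigma^{-a}D_*U\|\,\|\sigma^aD_*V\|}\ge\beta>0,$$

*where $\beta$ is independent of the parameters, $h$, $x$ and $\rho$.*

The proof requires three lemmas.

### 3.1. Localization

Define the weak local norm

$$\langle G\rangle_{x,r}=\sup_\Psi r^{-n}(G,\Psi),$$

where $\Psi$ is piecewise $H^1$, vanishes outside $B(x,r)$, and satisfies $[\Psi]_{x,r}+r[\nabla\Psi]_{x,r}\le1$. Clearly $\langle G\rangle_{x,r}\le[G]_{x,r}$.

Since $\Omega$ is Lipschitz, there are $L\ge4$ and $r_0>0$ with the following property. For $r\le r_0$ there is a domain $\omega$, star-shaped with respect to a ball of radius $r$, with $\Omega_{4r}(x)\subset\omega\subset\Omega_{Lr}(x)$. We take $r_0$ so small that $Lr_0\le1$ and $|\Omega_{3r_0}(x)|\le|\Omega|/2$. Rescale by $r$ and write $B_j=B(x,j)$.

Let $\Gamma$ be $\Gamma_d$ or $\Gamma_p$, and let $v\in H^1_\Gamma$. If $\Gamma$ misses $B_3$, put $m(v)=(v,\eta)$, where $\eta\in C_0^\infty(\omega)$ is a bump function with integral one. Otherwise put $m(v)=0$. We claim that

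$$\|v-m(v)\|_\omega\lesssim\langle\nabla v\rangle_{x,L},\qquad|m(v)|\lesssim\langle v\rangle_{x,L}.\tag{3.1}$$

The second bound is immediate. For the first, note that if $\Gamma$ meets $B_3$, then $B_4$ contains a ball of radius $\sim1$ in which $\partial\Omega$ is a flat part of $\Gamma$. Take a bump field $g_0$ in that ball with $\int_\Omega\operatorname{div}g_0=1$, and put $\eta=\operatorname{div}g_0$. If $\Gamma$ misses $B_3$, put $g_0=0$. For $f\in L^2(\omega)$, Bogovskii's theorem gives $g\in H^1_0(\omega)^n$ with $\operatorname{div}g=f-\eta\int f$ and $\|g\|_{H^1}\lesssim\|f\|_\omega$. In both cases $(v-m(v),f)=-(\nabla v,g+g_0\int f)$, which proves (3.1).

Let $\chi\in C_0^\infty(B_2)$ equal one on $B_1$, and define $V^\chi=\chi\,(v-m(v),\psi,\phi-m(\phi))\in X$. Then

$$DV^\chi=\chi DV+\mathcal RV,\qquad \mathcal RV=\big((v-m(v))\otimes\nabla\chi,\ 0,\ -\chi m(\phi),\ \varepsilon(\phi-m(\phi))\nabla\chi\big).$$

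By (3.1),

$$\|\mathcal RV\|\lesssim\langle DV\rangle_{x,L},\qquad\|\mathcal RV\|_{H^1}\lesssim[DV]_{x,L}.\tag{3.2}$$

**Lemma 3.2.** *If $(U,F)$ is admissible, $0<r\le r_0$ and $h\le r$, then*

$$[DU]_{x,r}\lesssim[F]_{x,Lr}+\frac hr[DU]_{x,Lr}+\langle DU\rangle_{x,Lr}.$$

*Proof.* Rescale by $r$. Let $J$ be nodal interpolation, or the identity if $h=0$. For $V\in X_h$, the function $JV^\chi\in X_h$ is supported in $\overline B_3$. Superapproximation [17] and (3.1) give

$$\|D(V^\chi-JV^\chi)\|\lesssim h[DV]_{x,L}.$$

Apply the second part of Lemma 2.1 to $JU^\chi$. It yields $V\in X_h$ with $\|DV\|\le1$ and

$$\|DU^\chi\|\lesssim|A(U^\chi,V)|+h[DU]_{x,L}.$$

Now

$$A(U^\chi,V)=(F,DJV^\chi)+A(U,V^\chi-JV^\chi)+(\mathbb A\mathcal RU,DV)-(DU,\mathbb A\mathcal RV).$$

The first two terms are bounded by a constant times $[F]_{x,L}+h[DU]_{x,L}$. By (3.2), the last two are bounded by a constant times $\langle DU\rangle_{x,L}$. Finally, $DU=DU^\chi-\mathcal RU$ on $B_1$. ∎

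### 3.2. Limits at small scales

**Lemma 3.3.** *Let $(U_k,F_k)$ be admissible pairs, with parameters and mesh sizes $h_k\ge0$ depending on $k$. Suppose that*

$$r_k\to0,\qquad h_k/r_k\to0,\qquad[DU_k]_{x_k,r_k}\le1,\qquad[F_k-F_\infty]_{x_k,r_k}\to0,$$

*with $F_\infty$ constant. Pass to a suitable subsequence, translate, and rescale by $r_k$. Then the images $\xi_k$ of $x_k$ converge to a point $\xi_0$, and the domains coincide in $B(\xi_0,2)$ with one similar copy $\Omega'$ of $\Omega$. Moreover $DU_k\rightharpoonup G$ in $L^2(\Omega'\cap B)$, where $B=B(\xi_0,3/4)$. For $y\in B\cap\overline{\Omega'}$:*

*(i) if $y_k\to y$ and $B(y,2L\tau)\subset B$, then $\limsup_k[DU_k]_{y_k,\tau}\lesssim[G]_{y,2L\tau}+|F_\infty|$;*

*(ii) $\tau[G]_{y,\tau}\to0$ as $\tau\to0$;*

*(iii) if all profiles equal one, and S$(m,t)$ and P$(m)$ hold for $2\le m\le q$ and $0\le t\le1$, then $G\in L^q$ near $y$.*

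*Proof.* Choose a simplex $S$ of $\mathcal T_0$ of least dimension such that $\operatorname{dist}(x_k,S)/r_k$ is bounded along a subsequence. Translate the nearest point of $S$ to the origin. After rescaling, every simplex that does not contain $S$ leaves every bounded set. So on any fixed ball, the rescaled triangulation and boundary parts are eventually independent of $k$. We take for $\Omega'$ the domain belonging to one large index.

By Rellich's theorem, the test functions in the weak norm form a precompact set in $L^2$. Hence $\limsup_k\langle DU_k\rangle_{y_k,L\tau}\lesssim[G]_{y,2L\tau}$, and (i) follows from Lemma 3.2. For $n=2$, (ii) is immediate, since $\tau[G]_{y,\tau}=\|G\|_{\Omega'\cap B(y,\tau)}$.

In the remaining cases we may assume that $\mathbb A$ converges uniformly on $B$ to a constant matrix, and that the rescaled lengths $\varepsilon_k$ converge to $\varepsilon_\infty\in[0,\infty]$. Near $y$, subtract the constants $m(\cdot)$ from $u_k$ and $\varepsilon_k\pi_k$. By (3.1) the results converge weakly in $H^1$ to functions $u$ and $\zeta$ that satisfy the Dirichlet conditions near $y$. Thus $G=(\nabla u,p,\pi,\nabla\zeta)$.

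Test with interpolants of fixed functions supported near $y$; these converge strongly by (2.2). In the limit, the first two equations hold with the constant data $F_\infty$. In particular,

$$\operatorname{div}u+dp=b\pi-F_{\infty,2}.$$

For the third equation there are two cases.

If $\varepsilon_\infty=0$, then $\nabla\zeta=0$ and $c\pi=bp-F_{\infty,3}$. Hence $\operatorname{div}u+(d-b^2/c)p$ is constant, and $0\le d-b^2/c\le d$.

If $\varepsilon_\infty>0$, then $\nabla\pi=\varepsilon_\infty^{-1}\nabla\zeta$. Dividing the third equation by $\varepsilon_k$ gives

$$(\hat\kappa\nabla\zeta+F_{\infty,4},\nabla\phi)=(f,\phi),\qquad f=\varepsilon_\infty^{-1}(bp-c\pi-F_{\infty,3}).\tag{3.3}$$

Suppose that $G\in L^m$ near $y$, and let $m^*<\infty$ satisfy $1/m^*\ge1/m-1/n$. Then $u$ and $\zeta$ lie in $L^{m^*}$ near $y$, and so does $\pi$ in the second case. Multiply $(u,p)$ and $\zeta$ by a cutoff function. A right-hand side in $L^m$ defines a bounded functional on $W^{1,(m^*)'}$. So, after undoing the similarity, the products solve global problems of the types in Section 2.4, with data in $L^{m^*}$. Starting from $m=2$, two such steps prove (iii).

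For (ii) with $n=3$, one step and (R1) give $\nabla u,p,\pi\in L^3$ near $y$. Hölder's inequality proves (ii) for these components. In the second case, (R2) with $q=6$ shows that $\zeta$ is continuous at $y$. Caccioppoli's inequality for (3.3) then gives

$$\tau[\nabla\zeta]_{y,\tau}\lesssim\sup_{\Omega'\cap B(y,2\tau)}|\zeta-\zeta(y)|+\tau^{1/2}\|f\|_{\Omega'\cap B}+\tau|F_\infty|\to0.\qquad∎$$

### 3.3. Decay and proof of the theorem

**Lemma 3.4.** *There is $\nu\in(0,1/2]$ such that every admissible pair satisfies, for $0<r\le R\le1$ with $r\ge h$,*

$$r^{1-\nu}[DU]_{x,r}\lesssim R^{1-\nu}[DU]_{x,R}+\sup_{r\le s\le R}s^{1-\nu}[F]_{x,s}.$$

*Proof.* We claim that there is $\tau_0\in(0,1/4]$ with the following property. For every admissible pair, every $x$, and every $s>0$ with $h/\tau_0\le s\le\tau_0$, some $\tau\in[\tau_0,1/2]$ satisfies

$$\tau[DU]_{x,\tau s}\le\tfrac14[DU]_{x,s}+\tau_0^{-1}[F]_{x,s}.\tag{3.4}$$

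If not, take a counterexample for each $\tau_0=1/k$, normalized by $[DU_k]_{x_k,s_k}=1$. Failure at $\tau=1/2$ shows that $[F_k]_{x_k,s_k}\lesssim1/k$. For fixed small $\tau$, Lemma 3.3(i) gives $1/4\lesssim\tau[G]_{\xi_0,2L\tau}$. This contradicts Lemma 3.3(ii).

Define $\nu$ by $\tau_0^{-\nu}=2$, and let $\varphi(s)=s^{1-\nu}[DU]_{x,s}$. Then (3.4) implies

$$\varphi(\tau s)\le\tfrac12\varphi(s)+2\tau_0^{-1}s^{1-\nu}[F]_{x,s}.$$

Iterate from $s=\min(R,\tau_0)$ until $s<r/\tau_0$. The omitted ranges of radii at the two ends cost a bounded factor. ∎

*Proof of Theorem 3.1.* The case $a=0$ is Lemma 2.1. By Section 2.3 it suffices to prove

$$\|\sigma^{-a}\mathcal G_hF\|\lesssim\|\sigma^{-a}F\|\qquad\text{for }0<a<a_0:=n/2-1+\nu.$$

Put $r_j=2^j\rho$ for $j\ge0$. For any $G$,

$$\|\sigma^{-a}G\|^2\sim\sum_{j\ge0}r_j^{-2a}\|G\|^2_{\Omega_{r_j}(x)}.$$

Apply Lemma 3.4 with $R=1$ to the pair (2.6). By Lemma 2.1, $\|\mathcal G_hF\|+\|F^\sharp\|_{L^\infty}\lesssim\|F\|$. We obtain

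$$r_j^{-a}\|\mathcal G_hF\|_{\Omega_{r_j}(x)}\lesssim\sum_{i\ge j}2^{-(i-j)(a_0-a)}\,r_i^{-a}\|F\|_{\Omega_{r_i}(x)}.$$

For $r_j>1$ this follows from Lemma 2.1 alone. Young's inequality for sequences completes the proof. ∎

**Remark 3.5.** The exponent $\nu$ must depend on the profiles. For $n=2$, $\alpha_1=0$ and a checkerboard conductivity, there are local solutions homogeneous of a positive degree that tends to zero as the contrast grows [14]. Letting $\rho\to0$ shows that $\nu$ cannot exceed this degree.

## 4. An oscillation estimate for the continuous problem

The layers rule out a uniform $H^1$ bound for $DU$. We prove a substitute of $L^1$ type. Put $\operatorname{osc}(G;y,s)=[G]_{y,s}$ if $B(y,s)$ meets a facet. Otherwise put $\operatorname{osc}(G;y,s)=\inf_C[G-C]_{y,s}$, the infimum being over constants. Let

$$\mathcal N(x,r)=[DZ]_{x,r}+[\Psi]_{x,r}+r[\nabla\Psi]_{x,r}.$$

**Theorem 4.1.** *Let $(Z,\Psi)$ be admissible for $h=0$, with $\Psi$ piecewise $H^1$ on $\Omega_{4R}(x)$. Then, for $0<s\le R\le1$,*

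$$\int_{\Omega_R(x)}\operatorname{osc}(DZ;y,s)\,dy\lesssim sR^{n-1}\mathcal N(x,4R).$$

We first work away from $\Sigma$.

**Lemma 4.2.** *Let $(Z,\Psi)$ be admissible for $h=0$, with $\Psi$ piecewise $H^1$ on $\Omega_{Lr}(x)$ and $r\le r_0$. Suppose that $B(x,Lr)$ misses $\Sigma$ and meets at most one facet. Then, for $s\le r/2$,*

$$\int_{\Omega_{r/2}(x)}\operatorname{osc}(DZ;y,s)\,dy\lesssim sr^{n-1}\mathcal N(x,Lr).$$

*Proof.* Rescale by $r$ and write $\mathcal N=\mathcal N(x,L)$. Let the facet lie in the plane $y_n=0$. If there is no facet, treat any plane through $x$ as an interior facet.

Put $W=Z^\chi=(w,\psi,\phi)$ and $\Psi'=\chi\Psi+\mathbb A\mathcal RZ$, and let

$$\Theta=\mathbb A\,DW-\Psi'=\chi(\mathbb A\,DZ-\Psi).$$

Testing the equation for $Z$ with $\chi V$ gives

$$(\Theta,DV)=(f,\hat V),\qquad V\in X,\tag{4.1}$$

with $f=(f_1,f_2)$ supported in $B_2$. By (3.2), $\|DW\|+\|f\|+\|\Psi'\|+\|\nabla\Psi'\|\lesssim\mathcal N$.

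*Tangential derivatives.* Let $\partial^\tau$ be a difference quotient parallel to the plane. Test (4.1) with $\partial^{-\tau}V$. Since $\|\partial^{-\tau}\hat V\|_{\Omega\cap B_2}\le\|DV\|$ and $\mathbb A$ is Lipschitz on each side of the plane,

$$|A(\partial^\tau W,V)|\lesssim\mathcal N\|DV\|.$$

By Lemma 2.1, the tangential gradients $\nabla'DW$ and $\nabla'\Theta$ have $L^2$ norms $\lesssim\mathcal N$.

*Reduction to a system in $y_n$.* Write $g\equiv g'$ if $g-g'$ has $H^1$ norm $\lesssim\mathcal N$ on each side of the plane. By the previous step, $\partial_iw\equiv0$ and $\varepsilon\partial_i\phi\equiv0$ for $i<n$. Equation (4.1) says that

$$-\operatorname{div}\Theta_1=f_1,\qquad\Theta_2=0,\qquad\Theta_3-\varepsilon\operatorname{div}\Theta_4=\varepsilon f_2.$$

The first equation gives $\Theta_1e_n\equiv0$. Hence $\partial_nw_i\equiv0$ for $i<n$, and $\hat\mu\,\partial_nw_n\equiv\psi$. The second gives $\partial_nw_n+d\psi\equiv b\phi$. It follows that

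$$\psi\equiv\frac{b\phi}{d+\hat\mu^{-1}},\qquad\Theta_3\equiv-c'\phi,\qquad c':=c-\frac{b^2}{d+\hat\mu^{-1}}\ge\frac c{1+\hat\mu d}\gtrsim1.$$

Put $k=\hat\kappa_{nn}$ and define

$$\eta_1=k\varepsilon\,\partial_n\phi\equiv-\Theta_4\cdot e_n,\qquad\eta_2=-\Theta_3/c'\equiv\phi.$$

Modulo $\equiv$, every component of $DW$ is a piecewise Lipschitz multiple of $\eta_1$ or $\eta_2$. The third equation and the definitions give

$$\partial_n\eta_1=\varepsilon^{-1}c'\eta_2+g_1,\qquad\partial_n\eta_2=\varepsilon^{-1}k^{-1}\eta_1+g_2,\qquad\|g_1\|+\|g_2\|\lesssim\mathcal N.$$

With $j=\sqrt{c'k}$ and $z_\pm=\eta_1\pm j\eta_2$, this becomes

$$\partial_nz_\pm=\pm\varepsilon^{-1}\sqrt{c'/k}\;z_\pm+g_\pm,\qquad\|g_\pm\|\lesssim\mathcal N.\tag{4.2}$$

*Normal derivatives.* Let $|g|_\xi$ denote the $L^2$ norm of $g$ on the plane $y_n=\xi$, and put $N_\pm(\xi)=|z_\pm|_\xi$. For some fixed $c_1>0$, (4.2) implies

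$$\pm N_\pm'\ge c_1\varepsilon^{-1}N_\pm-|g_\pm|_\xi.$$

All functions have compact support, so integration over $\xi>0$ gives

$$N_+(0^+)+\varepsilon^{-1}\int_0^\infty N_+\lesssim\mathcal N,\qquad\varepsilon^{-1}\int_0^\infty N_-\lesssim N_-(0^+)+\mathcal N.$$

For an interior facet, the same holds on $\xi<0$ with $N_+$ and $N_-$ interchanged.

Next we bound the traces of $\eta_1$ and $\eta_2$ in $L^2$ of the plane. On a boundary facet, with $\Omega$ on the side $\xi>0$, either $\phi$ or $\Theta_4\cdot e_n$ vanishes. By the trace theorem, one of $\eta_1,\eta_2$ has trace $O(\mathcal N)$. The bound on $N_+(0^+)$ then controls the other.

On an interior facet, $\phi$ and $\Theta_4\cdot e_n$ are continuous, so $\eta_1$ and $\eta_2$ have jumps $O(\mathcal N)$. The one-sided traces $\eta_1^++j^+\eta_2^+$ and $\eta_1^--j^-\eta_2^-$ are also $O(\mathcal N)$. Subtracting them bounds $(j^++j^-)\eta_2^+$, and hence all four traces.

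Therefore $\varepsilon^{-1}\int(N_++N_-)\lesssim\mathcal N$. By (4.2) and the compact support,

$$\|\nabla'DW\|+\int_{\xi\ne0}|\partial_nDW|_\xi\,d\xi+\sup_\xi|DW|_\xi\lesssim\mathcal N.\tag{4.3}$$

*Oscillation.* On $B_1$, the difference $DZ-DW$ is a constant of size $O(\mathcal N)$. By the last term in (4.3), the strip $|y_n|\le s$ contributes $O(s\mathcal N)$ to the integral.

For $|y_n|>s$, let $Q'\times I$ be the cube with center $y$ and side $2s$. Poincaré's inequality in the tangential variables and integration in $\xi$ give

$$\operatorname{osc}(DZ;y,s)\lesssim s^{1-n/2}\|\nabla'DW\|_{Q'\times I}+s^{(1-n)/2}\int_I\|\partial_nDW(\cdot,\xi)\|_{Q'}\,d\xi.$$

The $L^2$ norm of the right side in the tangential variables is bounded by a constant times

$$s^{1/2}\|\nabla'DW\|_{\mathbb R^{n-1}\times I}+\int_I|\partial_nDW|_\xi\,d\xi.$$

Integrating in $y_n$ and using (4.3) gives $O(s\mathcal N)$. ∎

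*Proof of Theorem 4.1.* Write $\mathcal N=\mathcal N(x,4R)$. Sobolev's inequality on each simplex of $\mathcal T_0$, applied after a cutoff, gives $\|\Psi\|_{L^{2n}(\Omega_{2R}(x))}\lesssim R^{1/2}\mathcal N$. Hence $[\Psi]_{y,r}\lesssim(R/r)^{1/2}\mathcal N$ for $y\in\Omega_R(x)$ and $r\le R$. Since $\nu\le1/2$, Lemma 3.4 yields

$$[DZ]_{y,r}+[\Psi]_{y,r}\lesssim(R/r)^{1-\nu}\mathcal N.\tag{4.4}$$

Let $\ell(y)=c_2\min(R,\operatorname{dist}(y,\Sigma))$. We take $c_2\le1/(2L)$ so small that Lemma 4.2 applies at $y$ with radius $\ell(y)$.

The part of $\Omega_R(x)$ where $\ell<2s$ has measure $\lesssim s^2R^{n-2}$. By (4.4) it contributes at most a constant times $s^{1+\nu}R^{n-1-\nu}\mathcal N$.

Cover the rest by Whitney balls $B(y_i,r_i/2)$, with $r_i=\ell(y_i)\ge2s$, such that the balls $B(y_i,Lr_i)$ have bounded overlap. By Lemma 4.2 and (4.4), their total contribution is at most a constant times

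$$sR^{1-\nu}\mathcal N\sum_ir_i^{n-2+\nu}+s\sum_ir_i^{n/2}\|\nabla\Psi\|_{\Omega_{Lr_i}(y_i)}.$$

Since $\Sigma$ has codimension two, the first sum is $\lesssim\int_{B(x,2R)}\ell^{\nu-2}\lesssim R^{n-2+\nu}$. By the Cauchy–Schwarz inequality, the second is $\lesssim R^{n/2}\|\nabla\Psi\|_{\Omega_{2R}(x)}\lesssim R^{n-1}\mathcal N$. ∎

## 5. Pointwise stability of the discretization

For $h>0$ and $U\in X$, the Galerkin approximation $P_hU\in X_h$ is defined by $A(U-P_hU,V)=0$ for all $V\in X_h$.

**Theorem 5.1.** *Under the assumptions of Section 2, let $0\le\delta<\nu$, $x_0\in\overline\Omega$ and $w(y)=\big(h/(h+|y-x_0|)\big)^\delta$. Then, for all $U\in X$,*

$$\|w\,D_*P_hU\|_{L^\infty}\lesssim\sup_{y\in\Omega}w(y)[D_*U]_{y,h},$$

*with a constant independent of the parameters, $h$ and $x_0$.*

We first show that the error is small in the weak norm.

**Lemma 5.2.** *Let $E=U-P_hU$, and let $e$ be its total pressure component. For $0\le\delta<\nu$, $24h\le r\le1$ and $\sigma(y)=r+|y-x|$,*

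$$\langle D_*E\rangle_{x,r}\lesssim\frac hr\sup_y\Big(\frac r{\sigma(y)}\Big)^\delta[D_*E]_{y,h},\qquad|\bar e_*|\lesssim h\sup_y[D_*E]_{y,h}.$$

*Proof.* Let $\Psi$ be a test function for $\langle\cdot\rangle_{x,r}$. Let $Z\in X$ solve (2.3) with $h=0$ and data $\Psi$. Choose $a$ with $n/2-1+\delta<a<n/2-1+\nu$. By Theorem 3.1,

$$\|\sigma^aD_*Z\|\lesssim\|\sigma^a\Psi\|\lesssim r^{a+n/2}.$$

Since $a<n/2$, we have $\|\sigma^{-a}\|\lesssim1$, so $\Psi$ and $D_*Z$ have $L^1$ norms $\lesssim r^{a+n/2}$. By (2.6), there is an admissible pair $(Z_*,\Psi')$ with

$$\big\|\sigma^a\big(|D_*Z|+|\Psi'|+\sigma|\nabla\Psi'|\big)\big\|\lesssim r^{a+n/2}.$$

Cover each shell $\{2^jr\le\sigma<2^{j+1}r\}$ by a bounded number of balls of radius $2^jr/8\ge3h$. On the fourfold enlargements of these balls, $\sigma\sim2^jr$. Theorem 4.1 therefore gives

$$\int_\Omega\sigma^\delta\operatorname{osc}(D_*Z;y,3h)\,dy\lesssim h\,r^{a+n/2}\sum_{j\ge0}(2^jr)^{\delta+n/2-1-a}\lesssim h\,r^{\delta+n-1}.\tag{5.1}$$

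Let $Y=Z-I_hZ=Z_*-I_hZ_*$. By (2.2),

$$h^{n/2}\|DY\|_T\lesssim\int_T\operatorname{osc}(D_*Z;y,3h)\,dy.$$

Galerkin orthogonality and (2.5) give

$$(\Psi,D_*E)=A(E,Y)=(\mathbb A\,D_*E-\bar e_*\Phi,DY).$$

Estimating element by element and using (5.1), we obtain

$$\langle D_*E\rangle_{x,r}\lesssim\frac hr\Big(\sup_y\big(r/\sigma(y)\big)^\delta[D_*E]_{y,h}+|\bar e_*|\Big).\tag{5.2}$$

Take $r=1$, $\delta=0$ and a constant test function in (5.2). Together with the trivial bound $|\bar e_*|\lesssim\sup_y[D_*E]_{y,h}$, this proves the second assertion. Since $h\le r^\delta\lesssim(r/\sigma)^\delta$, the first assertion follows from the second and (5.2). ∎

*Proof of Theorem 5.1.* Put $U_h=P_hU$ and

$$N=\sup_yw(y)[D_*U]_{y,h},\qquad M=\sup_yw(y)[D_*U_h]_{y,h}<\infty.$$

By an inverse inequality it suffices to show $M\lesssim N$. Let $\Lambda\ge24$ be a constant to be chosen. If $h>r_0/\Lambda$, the claim follows from Lemma 2.1. Assume therefore that $r:=\Lambda h\le r_0$, and fix $x\in\Omega$.

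We have $w(x)\le w(y)(1+|x-y|/h)^\delta$ and $w\gtrsim h^\delta$. Thus Lemma 5.2 gives

$$w(x)\langle D_*E\rangle_{x,Lr}+|\bar e_*|\lesssim\Lambda^{\delta-1}(M+N).$$

By (2.5), the pair $((U_h)_*,F)$ is admissible with $F=\mathbb A\,D_*U-\bar e_*\Phi$. For $h\le s\le Lr$, covering by balls of radius $h$ gives

$$w(x)[D_*U]_{x,s}\lesssim\Lambda^\delta N,\qquad w(x)[D_*U_h]_{x,s}\lesssim\Lambda^\delta M,\qquad w(x)[F]_{x,s}\lesssim\Lambda^\delta N+\Lambda^{\delta-1}M.$$

Since $\langle D_*U_h\rangle_{x,Lr}\le[D_*U]_{x,Lr}+\langle D_*E\rangle_{x,Lr}$, Lemma 3.2 yields

$$w(x)[D_*U_h]_{x,r}\lesssim\Lambda^\delta N+\Lambda^{\delta-1}M.$$

By Lemma 3.4, passing from radius $r$ to radius $h$ costs a factor $\Lambda^{1-\nu}$. Taking the supremum over $x$, we arrive at

$$M\le C\Lambda^{1-\nu+\delta}N+C\Lambda^{\delta-\nu}M,$$

with $C$ independent of $\Lambda$. Since $\delta<\nu$, we can choose $\Lambda$ so that $C\Lambda^{\delta-\nu}\le1/2$. ∎

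**Corollary 5.3.** *Under the assumptions of Section 2, for $2\le q\le\infty$ and $U\in X$,*

$$\|D_*(U-P_hU)\|_{L^q}\lesssim\inf_{V\in X_h}\|D_*(U-V)\|_{L^q}.$$

*For $q=\infty$ the same holds with the weight $w$ inside both norms.*

*Proof.* Since $P_h$ is a projection, it suffices to take $V=0$. The weighted statement then follows from Theorem 5.1.

Put $Y=U_*-I_hU_*$, so that $U-P_hU=Y-P_hY$. Write $Y=\sum_zY_z$, where $Y_z$ is $Y$ times the hat function of the vertex $z$. Let $a_z=h^{-n/2}\|DY_z\|$. By (2.2), $a_z\lesssim[D_*U]_{z,3h}$. Omitting the terms with $a_z=0$, consider the linear map

$$(c_z)\mapsto D_*P_h\sum_zc_zY_z/a_z.$$

By Lemma 2.1 its norm from $\ell^2$ to $L^2$ is $\lesssim h^{n/2}$. By Theorem 5.1 its norm from $\ell^\infty$ to $L^\infty$ is $\lesssim1$. The Riesz–Thorin theorem gives

$$\|D_*P_hY\|_{L^q}\lesssim h^{n/q}\|(a_z)\|_{\ell^q}\lesssim\|D_*U\|_{L^q}.$$

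Finally, $\|D_*Y\|_{L^q}\lesssim\|D_*U\|_{L^q}$ by (2.2) and an inverse inequality. ∎

In the original variables, the case $q=\infty$ controls

$$\|\nabla(u-u_h)\|_{L^\infty}+\|(p_T-p_{T,h})_*\|_{L^\infty}+\sqrt\gamma\,\|p_F-p_{F,h}\|_{L^\infty}+\sqrt{\kappa_1}\,\|\nabla(p_F-p_{F,h})\|_{L^\infty}.$$

In particular, $\sqrt\gamma\,\|p_{F,h}\|_{L^\infty}\lesssim\|D_*U\|_{L^\infty}$, however poorly the mesh resolves the layers.

## 6. Parameter-robust stability in $L^q$

In this section all profiles equal one. Let $q^*\in[2,\infty]$ be the supremum of all $q$ such that S$(m,t)$ and P$(m)$ hold for $2\le m\le q$ and $0\le t\le1$. It depends only on $\Omega$, $\Gamma_d$ and $\Gamma_p$.

**Theorem 6.1.** *Under the assumptions of Section 2, with all profiles equal to one, let $1<q<\infty$ and $1/q+1/q'=1$. If $\max(q,q')<q^*$, then*

$$\|D_*U\|_{L^q}\lesssim\sup_{V\in X_h}\frac{A(U,V)}{\|D_*V\|_{L^{q'}}},\qquad U\in X_h,$$

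*uniformly in the parameters and in $h\ge0$. If $\max(q,q')>q^*$, this inequality cannot hold for $h=0$ uniformly in the parameters.*

For example, let $n=3$ and $\Gamma_d=\Gamma_p=\partial\Omega$. By (R1) and the $W^{1,3}$ estimate for the Dirichlet Laplacian in Lipschitz domains [13], we have $q^*\ge3$. So the range $3/2<q<3$ is covered on every Lipschitz polyhedron.

The main step is a reverse Hölder inequality.

**Lemma 6.2.** *Let $2<q_1<q^*$. There is $\tau_0>0$ with the following property. If $r\le\tau_0$, the pair $(Z,F)$ is admissible for $h=0$, and $F$ equals a constant $F_0$ on $\Omega_{8r}(x)$, then*

$$r^{-n/q_1}\|DZ\|_{L^{q_1}(\Omega_r(x))}\lesssim\mathcal M(x,r):=[DZ]_{x,8r}+|F_0|.$$

*Proof.* Fix $q_2\in(q_1,q^*)$, define $\vartheta\in(0,1)$ by $1/q_1=\vartheta+(1-\vartheta)/q_2$, and fix $\eta\in(0,\vartheta)$. Put

$$\mathcal E(x,r,s)=\Big(r^{-n}\int_{\Omega_r(x)}[DZ]_{y,s}^{q_2}\,dy\Big)^{1/q_2}.$$

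We first prove the estimate

$$\mathcal E(x,r,\tau r)\lesssim\tau^{-\eta}\mathcal M(x,r),\qquad0<\tau\le1.\tag{6.1}$$

Let $K(\tau)$ be the supremum of $\mathcal E(x,r,\tau r)/\mathcal M(x,r)$ over all parameters and all configurations as in the lemma. Trivially $K(\tau)\lesssim\tau^{-n/2}$. For $\tau\le\tau_1\le1/8$, average the defining inequality over balls of radius $\tau_1r$. Fubini's theorem gives

$$\mathcal E(x,r,\tau r)\le K(\tau/\tau_1)\,\mathcal H(\tau_1),\qquad\mathcal H(\tau_1):=C_1\Big(r^{-n}\int_{\Omega_{2r}(x)}\mathcal M(y,\tau_1r)^{q_2}dy\Big)^{1/q_2},$$

where $C_1$ depends only on $\Omega$.

We claim that if $\tau_0$ is small enough, every configuration admits $\tau_1\in[\tau_0,1/8]$ with

$$\mathcal H(\tau_1)\le\tau_1^{-\eta}\mathcal M(x,r).$$

If not, take counterexamples for $\tau_0=1/k$, normalized by $\mathcal M(x_k,r_k)=1$. Along a subsequence the constants $F_0$ converge, and Lemma 3.3 applies with the radii $8r_k$. By part (iii), $G\in L^{q_2}(\Omega'\cap B(\xi_0,1/2))$. For each fixed small $\tau_1$, the integrands in $\mathcal H(\tau_1)$ are bounded uniformly in $k$. So part (i), the reverse Fatou lemma and Jensen's inequality give

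$$\tau_1^{-\eta}\le\limsup_k\mathcal H(\tau_1)\lesssim\|G\|_{L^{q_2}(\Omega'\cap B(\xi_0,1/2))}+1.$$

This is impossible as $\tau_1\to0$, which proves the claim. For $\tau<\tau_0$ it follows that

$$\tau^\eta K(\tau)\le\sup_{8\tau\le\tau'\le1}(\tau')^\eta K(\tau').$$

Induction and the trivial bound for $\tau\ge\tau_0$ prove (6.1).

Now let $G_\tau(y)$ be the mean of $DZ$ over $\Omega_{\tau r}(y)$. Use norms on $\Omega_r(x)$ with the measure $r^{-n}dy$. By (6.1),

$$\|G_\tau\|_{L^{q_2}}\lesssim\tau^{-\eta}\mathcal M(x,r).$$

Since $|G_\tau-G_{\tau/2}|(y)\lesssim\operatorname{osc}(DZ;y,\tau r)$, Theorem 4.1 gives

$$\|G_\tau-G_{\tau/2}\|_{L^1}\lesssim\tau\mathcal M(x,r).$$

By Hölder's inequality, $\|G_\tau-G_{\tau/2}\|_{L^{q_1}}\lesssim\tau^{\vartheta-\eta}\mathcal M(x,r)$. Sum over $\tau=2^{-j}$, and use that $G_\tau\to DZ$ almost everywhere. ∎

*Proof of Theorem 6.1.* By Section 2.3 we may assume $q>2$, and we must decide whether $\mathcal G_h$ is uniformly bounded on $L^q$.

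Let $q<q_1<q^*$. We apply (R3) to $\mathcal SF=|\mathcal G_0F|$, extended by zero, taking one component of $F$ at a time. Take $k_1=17$. Choose $k_2>17$ so large that $\Omega\subset k_2B$ whenever $B$ meets $\Omega$ and has radius greater than $\tau_0/2$. For such balls there is nothing to prove.

Let $B$ be a smaller ball that meets $\Omega$, and let $F$ vanish on $k_2B$. On $k_2B$, the data in (2.6) equal the constant $F^\sharp$, and

$$|F^\sharp|\lesssim\|F\|\lesssim\sup_{B'\supset B}\Big(\frac1{|B'|}\int_{B'}|F|^2\Big)^{1/2}.$$

Lemma 6.2, at a point of $B\cap\Omega$ and with twice the radius of $B$, gives the hypothesis of (R3). Hence $\mathcal G_0$ is uniformly bounded on $L^q$. If $\mathcal G_0F=D_*U$, then $\mathcal G_hF=D_*P_hU$, so Corollary 5.3 extends the bound to $h>0$.

Conversely, suppose that $\mathcal G_0$ is uniformly bounded on $L^q$. By interpolation it is uniformly bounded on $L^m$ for $2\le m\le q$. Taking $\alpha_1=0$ and $s_1=\kappa_1=1$ decouples the system. This gives P$(m)$, and S$(m,t)$ for $0<t\le1$.

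For $t=0$, consider a solution with data in $L^m$. In the clamped case $F_2$ necessarily has mean zero. The solutions for $t>0$ with the same data are therefore bounded in $W^{1,m}\times L^m$, uniformly in $t$. A weak limit solves the problem for $t=0$, whose solution is unique up to a constant pressure. Hence S$(m,0)$ holds, and $q\le q^*$. ∎

## 7. Conclusion

Under the assumptions of Section 2, the parameter-robust stability of the three-field formulation extends to distance-weighted norms, and its Galerkin approximation is quasi-optimal in the maximum norm. For constant coefficients, uniform stability in $L^q$ holds in the range set by the uncoupled problems, apart from the endpoints, which we have not decided. Graded meshes are not covered. Neither are traction boundaries or discontinuous profiles in three dimensions. Assumption (A) enters the proofs only through Lemma 3.3(ii), so a proof of that property in those cases would remove it.

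## References

1. D. N. Arnold, X. Liu, Local error estimates for finite element discretizations of the Stokes equations, *RAIRO Modél. Math. Anal. Numér.* 29 (1995).
2. M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* 40 (1987).
3. W. M. Boon, M. Kuchta, K.-A. Mardal, R. Ruiz-Baier, Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure, *SIAM J. Sci. Comput.* 43 (2021).
4. R. M. Brown, Z. Shen, Estimates for the Stokes operator in Lipschitz domains, *Indiana Univ. Math. J.* 44 (1995).
5. L. Diening, J. Rolfes, A. J. Salgado, Pointwise gradient estimate of the Ritz projection, arXiv:2305.03575.
6. R. G. Durán, E. Otárola, A. J. Salgado, Stability of the Stokes projection on weighted spaces and applications, *Math. Comp.* 89 (2020).
7. A. F. M. ter Elst, J. Rehberg, Hölder estimates for second-order operators on domains with rough boundary, *Adv. Differential Equations* 20 (2015).
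8. J. Geng, Z. Shen, L. Song, Uniform $W^{1,p}$ estimates for systems of linear elasticity in a periodic medium, *J. Funct. Anal.* 262 (2012).
9. V. Girault, R. H. Nochetto, L. R. Scott, Max-norm estimates for Stokes and Navier–Stokes approximations in convex polyhedra, *Numer. Math.* 131 (2015).
10. J. Guzmán, D. Leykekhman, Pointwise error estimates of finite element approximations to the Stokes problem on convex polyhedra, *Math. Comp.* 81 (2012).
11. R. Haller, H. Meinlschmidt, J. Rehberg, Hölder regularity for domains of fractional powers of elliptic operators with mixed boundary conditions, arXiv:2210.03451.
12. Q. Hong, J. Kraus, Parameter-robust stability of classical three-field formulation of Biot's consolidation model, *Electron. Trans. Numer. Anal.* 48 (2018).
13. D. Jerison, C. E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, *J. Funct. Anal.* 130 (1995).
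14. R. B. Kellogg, On the Poisson equation with intersecting interfaces, *Applicable Anal.* 4 (1975).
15. J. J. Lee, K.-A. Mardal, R. Winther, Parameter-robust discretization and preconditioning of Biot's consolidation model, *SIAM J. Sci. Comput.* 39 (2017); arXiv:1507.03199.
16. J. J. Lee, Analysis and preconditioning of parameter-robust finite element methods for Biot's consolidation model, arXiv:1806.11566.
17. J. A. Nitsche, A. H. Schatz, Interior estimates for Ritz–Galerkin methods, *Math. Comp.* 28 (1974).
18. R. Oyarzúa, R. Ruiz-Baier, Locking-free finite element methods for poroelasticity, *SIAM J. Numer. Anal.* 54 (2016).
19. R. Rannacher, R. Scott, Some optimal error estimates for piecewise linear finite element approximations, *Math. Comp.* 38 (1982).
20. C. Rodrigo, F. Gaspar, X. Hu, L. Zikatanov, Stability and monotonicity for some discretizations of the Biot's model, arXiv:1504.07150.
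21. A. H. Schatz, A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains I, *Math. Comp.* 34 (1980).
22. A. H. Schatz, Pointwise error estimates and asymptotic error expansion inequalities for the finite element method on irregular grids I, *Math. Comp.* 67 (1998).
23. Z. Shen, Bounds of Riesz transforms on $L^p$ spaces for second order elliptic operators, *Ann. Inst. Fourier* 55 (2005).
24. L. Wei, L. Zhao, Parameter-robust preconditioners for a stabilized control-volume discretization of Biot's equations, arXiv:2611.01922.
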